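# On the infeasibility of training neural networks on Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that training neural networks with small squared error remains NP-hard when the inputs are independent standard Gaussian vectors, and that enlarging the network by a constant factor does not remove the hardness. For every $C$ there is an $\epsilon>0$ such that it is NP-hard to come within $\epsilon$ of the error of the best network with two hidden layers and $n$ nodes. This holds even if the answer may have $Cn$ nodes and any depth. For one hidden layer we obtain a hardness threshold which depends neither on the dimension nor on the number of nodes. For two hidden layers of prescribed widths, it is NP-hard to improve noticeably on the zero function, even when an almost perfect fit exists. The labels are noiseless values of a function which may be handed to the algorithm, and the only assumption is $\mathrm{NP}\neq\mathrm{RP}$.

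## 1 Introduction

A data set consists of points $(X_i,Y_i)\in R^d\times R$, $i=1,\dots,M$. The error of a function $f$ on it is
$$\|E_f\|=\Big(\frac1M\sum_{i=1}^M (f(X_i)-Y_i)^2\Big)^{1/2}.$$
For a class $\mathcal F$ of networks put $e_{\mathcal F}=\inf_{f\in\mathcal F}\|E_f\|$. Following Vu [25], we call $\|E_f\|-e_{\mathcal F}$ the *relative error* of $f$. A number $\epsilon>0$ is a *threshold* if it is NP-hard to bring the relative error below $\epsilon$.

Vu found thresholds for networks with one hidden layer. His thresholds shrink as the dimension and the number of nodes grow. His inputs spell out a hypergraph, and he observes that some of his data points are not very natural. Much of the later theory tries to escape such constructions in two ways: the inputs are assumed to be Gaussian, and the algorithm is given more nodes than the network it competes with.

**Question 1.** *Are there constant thresholds when the inputs are independent standard Gaussian vectors?*

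**Question 2.** *Do they persist when the algorithm may use many times more nodes, in an architecture of its own choice?*

We answer both questions in the affirmative. The number of nodes is part of the input.

**Definition.** *A target is a function $F$ on $R^d$, given by an explicit formula, with $\|F\|\le1$. Here and below, the norm of a function is its $L_2$ norm under the standard Gaussian measure. In a Gaussian data set for $F$, the $X_i$ are independent standard Gaussian vectors, written with polynomially many binary digits, and $Y_i=F(X_i)$ to the same precision.*

**Definition.** *A function has rank at most $r$ if it has the form $g(Ax)$, where $A$ is a matrix with $r$ rows and $g$ is any Borel function.*

If only $r$ nodes of a network are connected to the inputs, then the network has rank at most $r$. In particular, this is true of every network with $r$ nodes, whatever its depth, weights and activations. All our lower bounds will be proved for functions of bounded rank.

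The networks to be competed with are ordinary ones. They have a linear output with a bias, and hidden nodes with a fixed activation $\phi$.

- $\mathcal N_n$ is the class with one hidden layer of $n$ nodes.
- $\mathcal N_{n,n'}$ is the class with two hidden layers, of $n$ and $n'$ nodes.
- $\mathcal D_n$ is the class with two hidden layers and at most $n$ hidden nodes altogether.

**Main Theorem**

*Let $\phi$ be the step function or the ReLU $\max(t,0)$. In each of the following three settings it is NP-hard, given a target $F$ and the numbers of nodes, to distinguish case (a) from case (b).*

*(i) Let $C\ge2$ be any constant, and let $\alpha=\alpha(C)>0$ be suitably chosen.*

- *(a) Some $f\in\mathcal D_n$ has $\|F-f\|^2\le\|F\|^2-\alpha$.*
- *(b) Every $f$ of rank at most $Cn$ has $\|F-f\|^2\ge\|F\|^2-\alpha/C$.*

*(ii) Let $\zeta>0$ be a suitable absolute constant.*

- *(a) Some $f\in\mathcal N_n$ has $\|F-f\|\le 1/2+\zeta$.*
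- *(b) Every $f$ of rank at most $(1+\zeta)n$ has $\|F-f\|\ge1/2+2\zeta$.*

*(iii) Let $\phi$ be the ReLU, and let $0<\epsilon<1/2$ be any constant.*

- *(a) Some $f\in\mathcal N_{n,n'}$ has $\|F-f\|\le\epsilon$.*
- *(b) Every $f$ of rank at most $n$ has $\|F-f\|\ge1-\epsilon$.*

*The numbers of nodes are polynomial in $d$. The reductions for (i) and (ii) are deterministic, and the one for (iii) is randomized.*

Part (i) is the principal result. It implies that the least number of nodes needed to reach a given Gaussian squared error is NP-hard to approximate within any constant factor.

The idea behind (i) is the following. A rapidly oscillating function of some linear forms can be predicted only by a network which knows these forms accurately, and the frequency sets the required accuracy. We arrange directions in a forest, each child being a tiny perturbation of its parent. The frequencies grow with the depth. One node can then serve a whole path from a root to a leaf, but two siblings need two nodes. Directions are rewarded only in blocks, and the blocks encode an exact cover problem. An exact cover lets the same nodes collect a reward at every depth. If every choice of sets is far from an exact cover, then at every depth many paths must stop or branch, and this costs new nodes.

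Section 2 reviews earlier results, and Section 3 lists the NP-hard problems we use. Sections 4, 5 and 6 prove the three parts of the Main Theorem. Section 7 passes from targets to data sets, and Section 8 contains remarks and open problems.

The consequence for training is as follows. Call $\phi$ a *sigmoid* if it has distinct finite limits at $\pm\infty$. Call it a *rectifier* if $\phi(t)/t$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$. A *training algorithm* runs in randomized polynomial time and returns a network which can be evaluated in polynomial time. This network may have step, piecewise polynomial and logistic nodes, any depth, and size at most a fixed polynomial in $d$. No bound is put on its weights.

**Corollary.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\phi$ be a sigmoid or a rectifier. On Gaussian data sets of sufficiently large polynomial size and precision, no training algorithm achieves any of the following for all targets, with probability $2/3$, even if it is given the target.*

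*(i) Relative error $\alpha(C)/5$ with respect to $\mathcal D_n$, using $Cn$ nodes.*

*(ii) Relative error $\zeta/2$ with respect to $\mathcal N_n$, using $(1+\zeta)n$ nodes.*

*(iii) For a rectifier, any fixed relative error less than $1$ with respect to $\mathcal N_{n,n'}$, using $n$ nodes.*

*In all three statements, only the nodes connected to the inputs are counted.*

The constant $1$ in (iii) is best possible, since the zero function has error at most $1+o(1)$.

**Notation.** We write $ax$ for the scalar product, $|a|$ for Euclidean length, and $\mathbf e_y$ for the basis vector with index $y$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The symbol $o(1)$ refers to growing instance size.

The letter $P$ denotes an orthogonal projection, and $Q=I-P$. A function $f$ of rank at most $r$ is a function of $Px$ for some $P$ of rank at most $r$. Let $x,z$ be independent standard Gaussian vectors and put $x'=Px+Qz$. Then $x$ and $x'$ are independent and identically distributed given $Px$, so
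$$\|F\|^2-\|F-f\|^2\ \le\ \|\mathbf E[F\mid Px]\|^2=\mathbf E\,F(x)F(x').\tag{1}$$

Let $\psi$ be a function of one variable with Gaussian mean $0$ and norm $1$. Its *kernel* is $\kappa(\rho)=\mathbf E\,\psi(g)\psi(g')$, where $g,g'$ are standard Gaussians with correlation $\rho$. The Hermite expansion of $\psi$ gives $\kappa(\rho)=\sum_{j\ge1}\beta_j\rho^j$, with $\beta_j\ge0$ and $\sum\beta_j=1$.

## 2 Previous works

The NP-hardness of training small networks goes back to Blum and Rivest [5] and, for sigmoids, to Jones [18]. Vu [25] treated the average squared error and conjectured that there are dimension-free thresholds. Bartlett and Ben-David [3] obtained dimension-free bounds which decay with the number of nodes. For a constant number of step nodes, optimal hardness results for classification are due to Khot and Saket [20] and to Ghoshal and Saket [12]. Goel, Klivans, Manurangsi and Reichman [13] treat ReLU networks, and name the artificial character of the data as a limitation. All these reductions choose the inputs. The same is true of Hirahara's theorem [17] that learning programs is NP-hard with a large gap in size.

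Gaussian inputs can make a real difference. Brutzkus and Globerson [6] exhibit a training problem which is NP-hard in general and easy for Gaussian inputs. Positive combinations of ReLUs have recently been shown to be learnable in polynomial time under Gaussian inputs [10].

The main negative results for Gaussian inputs either restrict the algorithm to statistical queries, as in [23], or assume cryptographic hardness, as in [8], [9], [11]. They apply to hypotheses of any polynomial size, and in this respect they are stronger than ours. However, their difficulty lies in discovering a secret, while our targets are public and our assumption is only $\mathrm{NP}\neq\mathrm{RP}$.

For polynomial activations, Gaussian training is related to tensor approximation. This is NP-hard at high precision [16], and exact tensor rank is hard to approximate within a factor slightly larger than one [24]. Lee [21] proves that exact minimization of the number of nodes in a ReLU network with two hidden layers, subject to an $L^p$ error bound, is NP-hard. We know of no earlier NP-hardness result for Gaussian least squares with a constant gap in the error together with an arbitrary constant gap in the number of nodes.

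Our reductions ask for a subspace close to many given vectors. Hardt and Moitra [15] studied the version with exact containment, and based its hardness on the Small Set Expansion hypothesis. Using several scales of accuracy lets us work without such a hypothesis. Oscillating targets appear in [23]. In Section 6 we borrow the encoding of exact cover by linear equations from [2], and the use of random combinations of equations from [14].

## 3 Some NP-hard problems

Let $V$ be a set of $3k$ elements. Let $\mathcal T$ be a family of $N$ triples from $V$, such that each element lies in at least one and at most three triples. Thus $k\le N\le3k$. An *exact cover* is a subfamily which partitions $V$.

**Theorem 3.1** (Petrank [22]). *There is a constant $\delta>0$ for which it is NP-hard to distinguish families having an exact cover from families in which any collection of disjoint triples has at most $(1-2\delta)k$ members.*

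We call families of the second kind *deficient*.

**Lemma 3.2.** *Take any multiset of triples from a deficient family, and let $c(v)$ be the number of its members containing $v$. Then $\sum_{v\in V}|c(v)-1|\ge\delta|V|$.*

*Proof.* Let $U$ be the number of uncovered elements, and let $W=\sum_v\max(c(v)-1,0)$. Deleting a triple which contains a multiply covered element lowers $W$ by at least one and raises $U$ by at most two. After at most $W$ deletions the triples are disjoint. Hence $U+2W\ge2\delta|V|$, and the sum in question equals $U+W$. Q.E.D.

For part (iii) we need a larger gap.

**Theorem 3.3** ([4]; see [2] for this form). *Fix any constant $c>1$. Given a family of subsets of a finite set and an integer $k$, it is NP-hard to distinguish the case where at most $k$ of the subsets partition the ground set from the case where every cover uses more than $ck$ of them.*

## 4 Proof for $\mathcal D_n$

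Let $\psi$ be $\phi$, shifted and scaled to have mean $0$ and norm $1$. Let $\kappa$ be its kernel. Since $\phi$ is not affine, $\beta=1-\beta_1$ is positive.

We first show that an oscillating function cannot be predicted from inaccurate linear forms. We use the following inequality of Chatterjee [7, Theorem 2.2]. Let $G$ be a centered Gaussian vector with covariance $\Sigma$. Let $h$ be twice continuously differentiable, with $|\nabla h|\le K_1$ and $\|\nabla^2h\|\le K_2$, and let $h(G)$ have variance $\sigma^2>0$. Then the total variation distance from $h(G)$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,\|\Sigma\|^{3/2}K_1K_2/\sigma^2.$$

**Lemma 4.1.** *Fix $\Lambda,\mu>0$. Let $a_1,\dots,a_b$ be orthonormal, and let $s(x)=b^{-1/2}\sum_i\psi(a_ix)$. If $\sum_i|Qa_i|^2\ge\mu b$, then*
$$\|\mathbf E[\cos\Lambda s\mid Px]\|^2\le e^{-\beta\mu\Lambda^2}+o(1)$$
*as $b\to\infty$, uniformly in $P$ and in the $a_i$.*

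*Proof.* Put $W=s(x)-s(x')$. By conditional independence, the left side is at most
$$\|\mathbf E[e^{i\Lambda s}\mid Px]\|^2=\mathbf E\,e^{i\Lambda W}.$$

The matrix $B_{ij}=a_iPa_j$ satisfies $0\preceq B\preceq I$. Therefore $\sum_{i,j}B_{ij}\le b$, and for $t\ge2$,
$$\sum_{i,j}B_{ij}^{\,t}\le\operatorname{tr}B^2\le\operatorname{tr}B\le(1-\mu)b.$$
Hence $\mathbf E\,s(x)s(x')=b^{-1}\sum_{i,j}\kappa(B_{ij})\le1-\beta\mu$. So $W$ has mean zero and variance at least $2\beta\mu$.

Take a smooth function $\psi_\eta$ of mean zero, with bounded first and second derivatives, such that $\|\psi-\psi_\eta\|\le\eta$. Define $W_\eta$ from $\psi_\eta$ in the same way. The terms of $s$ are independent, so $\|W-W_\eta\|\le2\eta$.

The variable $W_\eta$ is a function of the $2b$ Gaussians $a_ix$, $a_ix'$, whose covariance has norm at most $2$. For fixed $\eta$, this function has $K_1=O(1)$ and $K_2=O(b^{-1/2})$. For small $\eta$, Chatterjee's inequality gives
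$$|\mathbf E\,e^{i\Lambda W}|\le2\Lambda\eta+\exp\big(-\Lambda^2(\sqrt{2\beta\mu}-2\eta)^2/2\big)+O_\eta(b^{-1/2}).$$
Let $b\to\infty$ and then $\eta\to0$. Q.E.D.

**The constants.** Fix an integer $m\ge4C(1+8C/\delta)$ and put $\alpha=m3^{-m}/4$. Set $\gamma_0=1$. For $l=0,\dots,m-1$, choose first a large integer $\Lambda_l$ and then a small rational $\gamma_{l+1}\in(0,\gamma_l/2]$, so that
$$\exp(-\beta\delta\gamma_l^2\Lambda_l^2/8)\le3^{-m}/2,\tag{2}$$
$$2\Lambda_l^2\big(1-\kappa(1-\gamma_{l+1}^2)\big)\le1/100.\tag{3}$$
The second choice is possible because $\kappa$ is continuous at $1$. All these numbers depend only on $C$. Informally, the frequency $\Lambda_l$ notices perturbations of size $\gamma_l$ and ignores those of size $\gamma_{l+1}$.

**The forest.** Let $(V,\mathcal T)$ be as in Theorem 3.1. For $0\le l\le m-1$, a vertex of level $l$ is a sequence
$$y=(T_1,\dots,T_l;\,v_1,\dots,v_m),$$
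where $T_i\in\mathcal T$, $v_i\in V$, and $v_i\in T_i$ for all $i\le l$. Its parent is obtained by deleting $T_l$. There are $n_0=|V|^m$ roots. We set $n=2n_0$.

For $\pi=(T_1,\dots,T_l)$, the *block* $B_\pi$ is the set of vertices of level $l$ which begin with $\pi$. It has $3^l|V|^{m-l}\ge|V|$ vertices, and they lie in different trees. Level $l$ has $(3N)^l|V|^{m-l}\le3^ln_0$ vertices, so the forest has at most $3^mn_0$ vertices.

**The target.** The input has one coordinate for each vertex; together they form a vector $x$. It has one further coordinate $x_0$. For a vertex $y$ with path $y_0,y_1,\dots,y_l=y$ from its root, put
$$u_y=\sum_{i=0}^l\gamma_i\mathbf e_{y_i},\qquad a_y=u_y/|u_y|.$$
Then $1\le|u_y|^2\le2$, and the vectors $a_y$ of one block are orthonormal. Put
$$s_\pi(x)=|B_\pi|^{-1/2}\sum_{y\in B_\pi}\psi(a_yx).$$
Choose disjoint intervals $I_\pi$ of Gaussian measure $p_\pi=|B_\pi|/(3^mn_0)$. Writing $|\pi|$ for the level of $\pi$, define
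$$F(x_0,x)=\sum_\pi 1_{I_\pi}(x_0)\cos\big(\Lambda_{|\pi|}s_\pi(x)\big).$$
Clearly $|F|\le1$, and the description of $F$ has polynomial size.

**Claim 1.** *If there is an exact cover, then (a) holds.*

Fix the cover, and call $\pi$ *good* if all its triples belong to it. From each root there is exactly one path to level $m-1$ through good blocks: take for $T_i$ the triple of the cover which contains $v_i$. These $n_0$ paths partition the union of the good blocks. Hence
$$\sum_{\pi\text{ good}}p_\pi=m3^{-m}.$$

For $y$ on such a path, let $y^*$ be the end of the path. The first hidden layer contains the $n_0$ nodes $\phi(a_{y^*}x)$. For good $\pi$, define $s_\pi^*$ like $s_\pi$, with $a_{y^*}$ in place of $a_y$. It is an affine combination of these nodes.

Let $|\pi|=l$ and $y\in B_\pi$. The vector $u_{y^*}-u_y$ is orthogonal to $u_y$ and has squared length at most $2\gamma_{l+1}^2$. So $a_ya_{y^*}\ge1-\gamma_{l+1}^2$. Different trees use different coordinates, and (3) gives $\Lambda_l\|s_\pi-s^*_\pi\|\le0.1$.

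Choose a linear combination $h_l$ of a constant number of translates of $\phi$ with three properties: $|h_l|\le1$; $h_l=0$ on $(-\infty,-11]$; and $|h_l(t)-\cos\Lambda_lt|\le0.1$ on $[-10,10]$. A staircase or a piecewise linear function will do. By Chebyshev's inequality, $|s_\pi^*|>10$ has probability at most $0.01$. Thus
$$\|\cos\Lambda_ls_\pi-h_l(s^*_\pi)\|^2\le(0.1+\sqrt{0.05})^2<0.11.$$
The central limit theorem gives $\|\cos\Lambda_ls_\pi\|^2\ge1/2-o(1)$. Therefore the function $f_1=\sum_{\pi\text{ good}}1_{I_\pi}(x_0)h_{|\pi|}(s^*_\pi)$ satisfies
$$\|F\|^2-\|F-f_1\|^2\ge(0.39-o(1))\,m3^{-m}.$$

It remains to realize the multiplication by $1_{I_\pi}$. With at most four further nodes in the first layer, form a function $\chi_\pi(x_0)$ which equals $1_{I_\pi}$ outside a set of measure $n_0^{-4}$. Put
$$f=\sum_{\pi\text{ good}}h_{|\pi|}\big(s^*_\pi-n_0^2(1-\chi_\pi)\big).$$
This is a network with two hidden layers. There are at most $mk^{m-1}=o(n_0)$ good blocks, so it has $(1+o(1))n_0\le n$ hidden nodes.

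By Chebyshev's inequality and a union bound, $f\ne f_1$ has probability $O(n_0^{-3})$. Also $|f|\le n_0$. Hence $\|f-f_1\|=o(1)$, which proves Claim 1.

From now on the family is deficient. Fix a projection $P$ of rank $r$ on the space of $x$. Call $\pi$ *captured* if
$$\sum_{y\in B_\pi}|Qu_y|^2\le\frac\delta4\,\gamma_{|\pi|}^2|B_\pi|.\tag{4}$$
Let $Z$ be the union of the captured blocks. Let $L$ be the set of vertices in $Z$ which have no proper descendant in $Z$.

**Claim 2.** $|L|\ge\delta|Z|/2$.

For $y\in Z$, let $c(y)$ count the vertices of $Z$ whose nearest proper ancestor in $Z$ is $y$. Then $\sum_{y\in Z}(c(y)-1)\le0$. The negative terms of this sum equal $-1$ and correspond exactly to $y\in L$. Consequently
$$\sum_{y\in Z}|c(y)-1|\le2|L|.\tag{5}$$

Fix a captured $\pi$ of level $l$. Consider the captured sequences $\pi'=(T_1',T_2',\dots)$ which properly extend $\pi$ and have no captured sequence strictly between $\pi$ and themselves. For $y=(\pi;v_1,\dots,v_m)$, the number $c(y)$ counts those $\pi'$ for which $v_i\in T'_i$ whenever $l<i\le|\pi'|$.

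Now fix all the $v_i$ except $v_{l+1}$, which ranges freely over $V$. Each such $\pi'$ that is compatible with the fixed elements contributes its triple $T'_{l+1}$ to a multiset, possibly empty. Then $c(y)$ is the number of members of this multiset containing $v_{l+1}$. By Lemma 3.2, the average of $|c(y)-1|$ over $v_{l+1}$ is at least $\delta$.

Summing over the other elements and over $\pi$, we see that the left side of (5) is at least $\delta|Z|$. This proves Claim 2.

**Claim 3.** $|L|\le r+\delta|Z|/4$.

Write $\gamma(y)=\gamma_l$ when $y$ has level $l$. No vertex of $L$ is an ancestor of another. So the matrix $\big(u_y\mathbf e_z/\gamma(y)\big)_{y,z\in L}$ is the identity.

If we replace $u_y$ by $Pu_y$, we obtain a matrix of rank at most $r$. Its squared Frobenius distance from the identity is therefore at least $|L|-r$. By (4), the same squared distance is at most
$$\sum_{y\in L}|Qu_y|^2/\gamma(y)^2\le\delta|Z|/4.$$
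This proves Claim 3.

Claims 2 and 3 give $|Z|\le4r/\delta$. If $\pi$ has level $l$ and is not captured, Lemma 4.1 applies to it with $\mu=\delta\gamma_l^2/8$. By (2), for large instances,
$$\|\mathbf E[\cos\Lambda_ls_\pi\mid Px]\|^2\le3^{-m}.$$

A function of $(x_0,x)$ of rank at most $Cn$ is a function of $x_0$ and $Px$, for some $P$ of rank $r\le2Cn_0$. For this $P$,
$$\|\mathbf E[F\mid x_0,Px]\|^2=\sum_\pi p_\pi\|\mathbf E[\cos\Lambda_{|\pi|}s_\pi\mid Px]\|^2\le\frac{|Z|}{3^mn_0}+3^{-m}\le3^{-m}\Big(\frac{8C}\delta+1\Big)\le\frac\alpha C.$$
By (1), case (b) holds. Q.E.D.

## 5 Proof for $\mathcal N_n$

Here the target is a sum of slightly correlated nodes. We show that the best way to save nodes is essentially to discard an independent set in the graph of correlations.

**The constants.** For $b\ge1$, subtract from $\phi(t-b)$ its orthogonal projection onto the affine functions, and scale the result to norm one. Call it $\psi$, and let $\kappa$ be its kernel. Then $\beta_1=0$, so $\kappa(\rho)\le\rho^2$. Also $\beta_2>0$, because $\mathbf E\,\phi(g-b)(g^2-1)>0$.

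For a fixed Hermite polynomial $h$, the Cauchy–Schwarz inequality gives
$$|\mathbf E\,\phi(g-b)h(g)|\le\|\phi(\cdot-b)\|\cdot\|h1_{(b,\infty)}\|.$$
Thus each $\beta_j$ tends to zero as $b\to\infty$, and so does $\kappa''(3/4)$. Fix $b$ so large that $\beta_2\le\delta/4800$ and
$$|\kappa''|\le0.02\quad\text{on }[-3/4,3/4].\tag{6}$$
As $\eta\to0$ we have $\kappa(\eta)\sim\beta_2\eta^2$ and $\kappa'(\eta)^2\sim4\beta_2^2\eta^2$. So we can fix $0<\eta\le1/60$ with
$$600\big(\kappa'(\eta)^2+\eta^4\big)\le\delta\kappa(\eta).\tag{7}$$
Put $\sigma=\delta\kappa(\eta)/4$ and $\zeta=\sigma/6$.

**The target.** Let $\Gamma$ be the graph on the $N$ triples of Theorem 3.1 in which intersecting triples are adjacent. Its degrees are at most $6$. Let $e(\Gamma)$ be its number of edges and $\iota(\Gamma)$ its independence number. Take one input coordinate for each vertex and one for each edge, and put
$$w_i=\sqrt{1-\eta\deg i}\;\mathbf e_i+\sqrt\eta\sum_{e\ni i}\mathbf e_e.$$
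The Gram matrix of these unit vectors is $G=I+\eta A$, where $A$ is the adjacency matrix. Its eigenvalues lie in $[0.9,1.1]$.

Let $F_0=\sum_i\psi(w_ix)$. Then $\|F_0\|^2=N+2\kappa(\eta)e(\Gamma)\le4k$. The target is $F=F_0/(2\sqrt k)$.

**Claim 1.** *There is a constant $K$ such that, if there is an exact cover, then (a) holds with $n=N-k+K$.*

Discard from $F$ the $k$ terms of the cover. They are independent, so the error is exactly $1/2$. What remains is a positive combination of $N-k$ nodes plus an affine function. The slope of the affine function is bounded by a constant, since $\|G\|\le1.1$. It can therefore be approximated within $\zeta$ by a bias and a constant number of nodes. For step nodes we use a monotone staircase, so all the output weights are positive.

**Claim 2.** *If $P$ has rank $r$, then*
$$\|F_0\|^2-\|\mathbf E[F_0\mid Px]\|^2\ge N-r+2\kappa(\eta)\big(N-r-\iota(\Gamma)\big)-\delta\kappa(\eta)k.$$

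Put $B_{ij}=w_iPw_j$ and $H=G-B$. By (1), the conditional expectation has squared norm $\sum_{i,j}\kappa(B_{ij})$.

Let $S=\{i:B_{ii}>1/2\}$, and let $\Pi$ be the projection onto the span of the $w_i$, $i\in S$. Define two nonnegative numbers
$$D=\sum_{i\in S}H_{ii},\qquad D'=\|P(I-\Pi)\|_F^2=r-|S|+\operatorname{tr}(Q\Pi).$$
Since $\sum_{i\in S}w_iw_i^T\succeq0.9\,\Pi$, we have $\operatorname{tr}(Q\Pi)\le D/0.9$. Hence
$$|S|\le r-D'+1.12D.\tag{8}$$
We divide the sum $\sum_{i,j}\kappa(B_{ij})$ into three parts.

*Diagonal terms in $S$.* Here $H_{ii}<1/2$, so $\kappa(B_{ii})\le(1-H_{ii})^2\le1-1.5H_{ii}$. By (8), these terms contribute at most
$$r-D'-0.38D.$$

*Off-diagonal terms with an index in $S$.* Since $\|P-I/2\|=1/2$, we have $\|B-G/2\|\le0.55$. So $|B_{ij}|\le3/4$ for $i\ne j$. Taylor's formula, (6), and the inequality $|uv|\le25u^2+0.01v^2$ give
$$\kappa(B_{ij})\le\kappa(G_{ij})+25\kappa'(G_{ij})^2+0.02H_{ij}^2.$$
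Moreover $0\preceq H\preceq1.1I$, so $\sum_jH_{ij}^2\le1.1H_{ii}$. Let $e_S$ be the number of edges meeting $S$. Since $\kappa(0)=\kappa'(0)=0$, these terms contribute at most
$$2\kappa(\eta)e_S+150\kappa'(\eta)^2N+0.044D.$$

*Terms with both indices outside $S$.* Here $|B_{ij}|\le1/2$, so $\kappa(B_{ij})\le0.01B_{ij}^2$. Let $W$ be the matrix with columns $w_i$, $i\notin S$. The sum of these $B_{ij}^2$ is $\|PW\|_4^4$, where $\|\cdot\|_4$ is the $l_4$ norm of the singular values.

Write $PW=P(I-\Pi)W+P\Pi W$. The first summand satisfies $\|P(I-\Pi)W\|_4^4\le\|W\|^4D'\le1.21D'$. For the second, the block of $G$ between $S$ and its complement has norm at most $6\eta$, so $\|\Pi W\|\le6\eta/\sqrt{0.9}\le7\eta$. These terms therefore contribute at most
$$0.08\big(1.21D'+(7\eta)^4N\big)\le0.1D'+200\eta^4N.$$

Add the three parts, and use (7) and $N\le3k$:
$$\sum_{i,j}\kappa(B_{ij})\le r-0.33D+2\kappa(\eta)e_S+\delta\kappa(\eta)k.$$
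The complement of $S$ spans at least $N-|S|-\iota(\Gamma)$ edges. With (8) this gives
$$e_S\le e(\Gamma)-\big(N-r-\iota(\Gamma)\big)+1.12D.$$
Since $2.24\,\kappa(\eta)<0.33$, Claim 2 follows.

Now suppose the family is deficient, so that $\iota(\Gamma)\le(1-\delta)k$. For large instances, $(1+\zeta)n\le N-k+\sigma k$. For every $r$ up to this value, the right side of Claim 2 is at least
$$k\big(1-\sigma+2\kappa(\eta)(\delta-\sigma)-\delta\kappa(\eta)\big)\ge(1+2\sigma)k.$$
Every $f$ of rank at most $(1+\zeta)n$ thus has $\|F-f\|\ge\frac12\sqrt{1+2\sigma}\ge\frac12+2\zeta$. Q.E.D.

## 6 Proof for $\mathcal N_{n,n'}$

Put $\theta=\epsilon^2/4$, and apply Theorem 3.3 with $c$ so large that $e^{-\theta c}\le\theta$. Let the sets be $S_1,\dots,S_N$. By repeating sets, we may assume that $k$ and the size of the ground set are at most $N$. The coordinates are numbered $0,1,\dots,N$, and $n=N$. Thus the network has to give up just one direction.

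**The target.** Put $J=N^2$ and $K=N^9$. Select each index $i\in\{1,\dots,N\}$ independently with probability $\theta/k$. Then list the following vectors:

- $\mathbf e_i$, for each $i=1,\dots,N$;
- $\mathbf e_0-K\sum_{i:\,v\in S_i}\mathbf e_i$, for each element $v$;
- $K\mathbf e_i$, for each selected $i$.

Let $\omega$ be their linear combination with independent uniform coefficients from $\{1,\dots,N^6\}$. Repeat the whole experiment independently to get $\omega_1,\dots,\omega_J$, and put
$$F(x)=\sqrt{2/J}\,\sum_{j=1}^J\cos(\omega_jx).$$

Looking at coordinate $0$ shows that, with probability $1-O(1/N)$, all the vectors $\omega_j$ and $\omega_i\pm\omega_j$ ($i\ne j$) have length at least $N$. Since $\mathbf E\cos(\omega x)=e^{-|\omega|^2/2}$, the functions $\sqrt2\cos(\omega_jx)$ are then orthonormal up to exponentially small errors. So any $tJ$ terms of $F$ sum to a function of norm $\sqrt t+o(1)$. We suppress the rescaling by $1-o(1)$ which makes $\|F\|\le1$.

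**Claim 1.** *If at most $k$ sets partition the ground set, then (a) holds with probability $1-o(1)$.*

Let $w=\mathbf e_0+K^{-1}\sum\mathbf e_i$, the sum being over the sets of the partition. With probability at least $1-\theta$, none of these sets is selected. In that event $w$ is orthogonal to the listed vectors of the second and third kinds, and $|\omega w|\le N^7/K=N^{-2}$. With high probability, this happens for all but $(\theta+o(1))J$ of the $\omega_j$.

Drop the exceptional terms of $F$. In the others, replace $\omega_j$ by $\omega_j-(\omega_jw)\mathbf e_0$, which is orthogonal to $w$. The resulting function $g$ has $\|F-g\|\le\sqrt\theta+o(1)$.

Let $a_1,\dots,a_N$ be an orthonormal basis of $w^\perp$. The first layer consists of the nodes $\phi(a_ix+d)$, which are affine on the ball $|x|\le d$. The second layer replaces each cosine in $g$ by its piecewise linear interpolation with mesh $N^{-2}$ on the relevant range, continued by constants. This takes a fixed polynomial number $n'$ of nodes and changes $g$ by $o(1)$ in norm.

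**Claim 2.** *If every cover has more than $ck$ sets, then (b) holds with probability $1-o(1)$.*

Fix a unit vector $w$. We first show that, with probability at least $1-\theta$, some listed vector $a$ has $|aw|\ge1/(4N)$.

Suppose no vector of the first two kinds has this property. The first kind gives $|w_0|>3/4$. The second kind then shows that each element lies in a set $S_i$ with $K|w_i|>1/(2N)$. These sets form a cover, so one of them is selected with probability at least $1-e^{-\theta c}\ge1-\theta$.

Given such a vector $a$ and all the other coefficients, at most $8N^2+1$ values of the coefficient of $a$ lead to $|\omega w|\le N$. Hence
$$\Pr(|\omega w|\le N)\le\theta+O(N^{-4}).$$
Slabs in $R^{N+1}$ have VC dimension $O(N)$, and $J=N^2$. By uniform convergence [1], with high probability the following holds for all unit vectors $w$ at once: at most $(\theta+o(1))J$ indices $j$ have $|\omega_jw|\le N$.

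A function of rank at most $N$ is constant along some unit vector $w$. Averaging along $w$ multiplies $\cos(\omega x)$ by $e^{-(\omega w)^2/2}$. So the terms with $|\omega_jw|>N$ become negligible. The sum of the others has norm at most $\sqrt\theta+o(1)$, and averaging cannot increase it. By (1), $\|F-f\|^2\ge1-\theta-o(1)$, which gives (b). Q.E.D.

## 7 Proof of the Corollary

Say that a class $\mathcal H$ of functions has *complexity* at most $D$ if two conditions hold. Its pseudo-dimension is at most $D$, and each set $\{f>t\}$ with $f\in\mathcal H$ meets each line in at most $2^D$ intervals.

Networks with $W$ arbitrary real weights and with step, fixed piecewise polynomial or logistic nodes form a class of complexity $W^{O(1)}$. Both conditions come from the standard bounds on the number of connected components of the sets such networks define; see [1, Chapters 7 and 8] and [19]. So the outputs of a training algorithm lie in a class $\mathcal H$ of complexity $D=d^{O(1)}$.

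Our targets, and the networks constructed in the cases (a), are bounded by $d^{O(1)}(1+|x|)$. They are built from Lipschitz functions with polynomial constants and from polynomially many step functions of affine forms in $x$. Rounding the input to $\ell\ge d$ binary places therefore changes each of them by an exponentially small amount in norm. Their real coefficients can be approximated in polynomial time with a similarly small effect.

Let $B=d^{O(1)}$ bound $|F|+1$ on the ball $|x|\le d$. Write $\bar f$ for $f$ clipped to $[-B,B]$. Clipping does not increase the rank.

**Lemma 7.1.** *Let $F$ be one of our targets, and let $M$ and $\ell$ be sufficiently large polynomials in $d$. With probability $1-o(1)$, every $f\in\mathcal H$ satisfies*
$$\|E_f\|\ge\|F-\bar f\|-o(1).$$
*Moreover $\|E_{f_0}\|=\|F-f_0\|+o(1)$ when $f_0$ is the zero function or the network constructed in case (a).*

*Proof.* With high probability all inputs lie in the ball $|x|\le d$. The second statement then follows from Hoeffding's inequality and the remarks above.

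All labels lie in $[-B,B]$, so $\|E_f\|\ge\|E_{\bar f}\|$. Let $\tilde x$ be the rounding of $x$. Uniform convergence for bounded classes of pseudo-dimension $D$ [1] shows that $\|E_{\bar f}\|$ is within $o(1)$ of $\|\bar F(\tilde x)-\bar f(\tilde x)\|$, for all $f\in\mathcal H$ at once.

It remains to undo the rounding in $\bar f$. On each line, the total variation of $\bar f$ is at most $B2^{D+2}$. Each rounding interval has Gaussian measure at most $2^{-\ell}$. Rounding one coordinate at a time, we obtain
$$\mathbf E\,|\bar f(x)-\bar f(\tilde x)|\le dB\,2^{D+2-\ell}.$$
Take $\ell\ge D+d$. Q.E.D.

Next we pass to general activations. Consider a network of step nodes or ReLUs on a finite data set. After an arbitrarily small change of the biases, no node receives the argument $0$ at a data point, and the outputs change arbitrarily little. If $t_s\to t\ne0$ as $s\to\infty$, then
$$\frac{\phi(st_s)-\phi(-\infty)}{\phi(\infty)-\phi(-\infty)}\to\operatorname{step}(t)\quad\text{for a sigmoid},\qquad\frac{\phi(st_s)}s\to\max(t,0)\quad\text{for a rectifier}.$$
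So on the data, the network is a limit of networks with the same layers and activation $\phi$. The bounds on $e_{\mathcal F}$ from the cases (a) therefore hold for these activations too.

Finally, suppose there is a training algorithm as in the Corollary. Given $F$, generate a Gaussian data set, run the algorithm, and evaluate the error of its output. By Lemma 7.1, this error tells case (a) from case (b).

In part (i), we estimate $\|F\|$ from the labels. The gap between the errors in the two cases is at least $\alpha(1-1/C)/2\ge\alpha/4$. In part (ii) the gap is $\zeta$. In part (iii) it is $1-2\epsilon$, with $\epsilon$ as small as we like. In each part we get $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. Q.E.D.

## 8 Remarks and open problems

- Part (ii) also applies to Vu's class $\mathcal F'_n$ of positive combinations of step nodes, which has no output bias. The network in Claim 1 of Section 5 has positive output weights. Add a large constant to all labels, which does not change their variance. The bias then becomes positive and can be supplied by one node that is always on. So $\mathcal F'_n$, with $n$ part of the input, has an absolute constant threshold on Gaussian inputs.

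- The target in part (i) can itself be approximated, to any fixed accuracy, by a network with two hidden layers and $O(n)$ nodes. To see this, apply the construction of Claim 1 in Section 4 to all blocks, with the exact directions $a_y$. Part (i) is therefore also a theorem about compressing a network whose weights are known.

- Our constants are small. The proof gives $\alpha(C)=3^{-O(C^2)}$, and we do not know the true rate at which the threshold decays with $C$. We also do not know whether a factor $C$ which is a power of $n$ can be ruled out.

- In all three parts the best network has positive error, although in part (iii) this error is as small as we wish. The case of a perfect fit is not covered.

- It remains open whether part (i) holds when the network to be competed with has only one hidden layer. In our proof the second layer is what makes a block of directions valuable only as a whole.
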